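\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\N}{{\cal N}}
\newcommand{\ve}{\varepsilon}
\begin{document}

\title{Vicious Walkers with Contact Killing and Gaussian Random Matrix
Ensembles:\\ Total Variation Bounds Uniform in the Number of Walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $n$ independent random walkers on ${\bf Z}$ whose steps take all
values in a finite interval of integers. The system is killed when two
walkers meet. It may also be killed, by an arbitrary nonanticipating rule,
whenever two of them are within a fixed distance. Overtaking is allowed.
We assume that the walkers start within distance $O(n)$ of the origin and
can get out of contact in time $O(n)$ with probability $e^{-O(n^2)}$.
It is proved that, given survival up to time $t$ (resp.\ up to a time
$T\to\infty$), their centered positions at time $t$ are within total
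variation distance $Cn^{5/2}(\log t)^3/\sqrt t$ of the eigenvalues of a
Gaussian orthogonal (resp.\ unitary) random matrix, rounded to the lattice.
The same bound holds for joint distributions at finitely many well separated
times. For $T\to\infty$ and $t\ge n$ we give a history-dependent rule for
which the distance is at least $c\min(1,n^{5/2}/\sqrt t)$. Thus, up to
logarithms, $t=n^5$ is the time at which the unitary ensemble becomes
universal over this class of interactions.\\
PACS numbers: 05.40.-a, 02.50.Ey, 05.50.+q
\end{abstract}

\maketitle

Random walkers on a line are said to be vicious when an encounter of any two
of them terminates the process \cite{Fis84}. Katori and Tanemura \cite{KT01}
took the diffusion limit of a fixed number $n$ of simple vicious walkers and
found that the distribution at time $t$ is governed by the time $T$ up to
which survival is required. For walkers issued from the origin, $T=t$ gives
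the Gaussian orthogonal ensemble (GOE), while $T\to\infty$ gives the Gaussian
unitary ensemble (GUE) and the Dyson Brownian motion \cite{Dys62}. They
interpreted this as the production of a long-range force by a contact
interaction. A functional limit theorem and a matrix representation of the
limit process followed \cite{KT02,KT03}.

That derivation rests on the Karlin--McGregor determinant \cite{KM59}, which
ceases to be a transition probability as soon as the walkers can jump over
each other. For general steps and fixed $n$, walkers conditioned to keep
their order were treated by Eichelsbacher and K\"onig \cite{EK08} and, under
weak moment assumptions, by Denisov and Wachtel \cite{DW10}. The rate
$t^{-1/2}$ was obtained for one walker conditioned to stay positive in
\cite{DTW24}. Baik and Suidan \cite{BS07} allowed $n$ to grow more slowly than
$\log t$. The closest work to ours is that of Denisov, FitzGerald and Wachtel
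\cite{DFW24}, who proved convergence of the top particles to the Airy line
ensemble for ordered walks with $T=\infty$ and $n=t^a$, $a<3/50$.

In this Letter we ask how long one has to wait before the details of the
contact interaction are forgotten. For bounded lattice steps we show that a
time of order $n^5$, up to logarithms, suffices, both for the GOE and for the
GUE. The approximation holds in total variation for the whole configuration,
and it is uniform over killing rules which may permit overtaking and may
depend on the past. For $T\to\infty$ we also show that the power $n^5$ cannot
be lowered in this class. Our range contains $n=t^a$ for every $a<1/5$.
It should be kept in mind that \cite{DFW24} concerns continuous time, admits
unbounded steps and gives a limit for paths, so that neither result contains
the other.

Let the step of a walker take exactly the values $0,1,\dots,D$, where
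$D\ge1$, with mean $\mu$ and variance $\sigma^2$. Fisher's model is the
symmetric case with $D=1$, up to an affine change of coordinates. We use the
moving frame, so that the steps are centered and positions at time $s$ lie in
${\bf Z}-\mu s$. Let $S(s)$ be the vector of $n\ge2$ independent walkers
started from distinct integers in $[-Mn,Mn]$, and let $X(s)$ be its
increasing rearrangement. Fix an integer $r\ge D$. A configuration is a
{\it contact} if two walkers are within distance $r$, and a {\it meeting} if
two are on the same site. A {\it killing rule} is a stopping time $\tau\ge1$,
in a filtration in which the steps are independent of the past, such that

(i) $\tau$ is not later than the first meeting;

(ii) $\tau=s+1$ is possible only if $S(s)$ is a contact;

(iii) $P(\tau>s_0,\ S(s_0)\mbox{ is not a contact})\ge e^{-Mn^2}$ for some
$s_0\le Mn$.

\noindent
Examples are the first meeting, the first failure of the initial order, the
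first overlap of hard rods, and any of these with extra random killing at
contacts. Condition (iii) is automatic if $S(0)$ is not a contact. For the
first two examples it always holds once $M$ is large enough. Indeed, if the
walker of rank $i$ takes the largest step $li$ times and then the smallest
step, after $ln$ steps every gap has grown by $lD$ and none has ever
decreased. This event has probability at least $e^{-Cln^2}$.

For matrices write $|H|^2={\rm tr}\,HH^*$, and let $\|H\|$ be the operator
norm. Take the Brownian motion on Hermitian matrices, started from $0$, with
variance $\sigma^2$ per unit time in each orthonormal coordinate, and
condition its imaginary part to vanish at time $T$. Let $Y^T(s)$ be its
ordered eigenvalues. By Theorem 2.2 of \cite{KT03}, this is the system of
Brownian motions of \cite{KT01}, nonintersecting on $(0,T]$. We write
$[Y^T(s)]$ for the nearest point of $({\bf Z}-\mu s)^n$.

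\medskip
{\bf Theorem 1.} {\it Fix $k\ge1$ and $\delta>0$. There is a constant $C$,
depending only on $k,\delta,r,M$ and the step law, with the following
property. Let $2\le t=t_1<\dots<t_k=T$ be integers with
$t_{j+1}\ge(1+\delta)t_j$. Then for every $n\ge2$, every killing rule and
every set $A$,}
\begin{equation}
\Big|P\big((X(t_j))_{j\le k}\in A\,\big|\,\tau>T\big)
-P\big(([Y^T(t_j)])_{j\le k}\in A\big)\Big|
\le C\,\frac{n^{5/2}(\log t)^3}{\sqrt t}.
\label{main}
\end{equation}

Put $h(x)=\prod_{i<j}(x_j-x_i)$. The two processes of \cite{KT01} appear as
follows.

{\it Case} (A) $T=t$. The density of $Y^t(t)$ is proportional to
$h(y)e^{-|y|^2/2\sigma^2t}$, and (\ref{main}) with $k=1$ compares the walkers
with the GOE.

{\it Case} (B) $T\to\infty$. The bound does not depend on $t_k$. As
$t_k\to\infty$, the law of $Y^T$ at the other times tends in total variation
to that of the Dyson Brownian motion $Y^\infty$, whose density at time $t$ is
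proportional to $h(y)^2e^{-|y|^2/2\sigma^2t}$.

In both cases the error tends to zero as $t\to\infty$ if
$n\le t^{1/5}/(\log t)^2$. Since rounding is negligible compared with the
spacing $\sqrt{t/n}$, the Tracy--Widom laws and the bulk spacing statistics
of the two ensembles then carry over to the walkers as $n\to\infty$.
In case (B) the bound is optimal up to the logarithmic factor.

\medskip
{\bf Theorem 2.} {\it Take symmetric steps with $D=1$, and $r=M=2$. There is
$c>0$ such that, for all $t\ge n\ge2$, some initial configuration and some
killing rule satisfy}
\[
\lim_{T\to\infty}\sup_A
\big|P(X(t)\in A\,|\,\tau>T)-P([Y^\infty(t)]\in A)\big|
\ge c\,\min\big(1,\,n^{5/2}/\sqrt t\,\big).
\]

The origin of the exponent is the function
\[
\Phi(x)=\sum_{i<j}\frac{j-i}{x_j-x_i}=\rho\cdot\nabla\log h(x),
\qquad \rho=(1,2,\dots,n),
\]
which measures the number of contacts still to come. At time $s$ it is of
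order $n^{5/2}/\sqrt s$. We will see that a contact at time $s$ can influence
the distribution at time $t$ only by about $\sqrt{s/t}$, so that each dyadic
interval of time contributes $n^{5/2}/\sqrt t$.

The idea of waiting until the walkers are separated is taken from
\cite{DW10}. From \cite{DFW24} we take the use of a shifted Vandermonde
determinant as a superharmonic function, and the following count. By
convexity $(j-i)/(x_j-x_i)\le(j-i)^{-1}\sum_{i\le l<j}(x_{l+1}-x_l)^{-1}$,
and $\sum_{i\le l<j}(j-i)^{-1}\le n$ for each $l$. Hence
\begin{equation}
\Phi(x)\le n^{3/2}\Psi(x)^{1/2},\qquad
\Psi(x)=\sum_l(x_{l+1}-x_l)^{-2}.
\label{PhiPsi}
\end{equation}
We also use $Eh(x+\xi)=h(x)$, valid for any vector $\xi$ of bounded
i.i.d.\ variables \cite{KOR02}. Below, $\xi$ is a vector of centered steps,
$C$ and $c$ are positive constants with the dependence allowed in Theorem 1,
integer parts of times are suppressed, and
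\[
\ve_m=n^{5/2}(\log m)^{3/2}/\sqrt m .
\]

\medskip
{\it Nonintersecting Brownian motions.} We identify vectors with diagonal
matrices and write $E_U$ for the Haar average over the unitary group. Put
$v=\sigma^2m$ and $\Gamma_m(H)=v^{-n^2/2}e^{-|H|^2/2v}$. By the
Harish-Chandra formula \cite{HC57,KT03}, the transition density of Brownian
motions killed at their first intersection is
\begin{equation}
f_m(x,y)=c_nh(x)h(y)\,E_U\Gamma_m(y-UxU^*),\qquad
c_n^{-1}=(2\pi)^{n/2}\prod_{j=1}^n\Gamma(j).
\label{HC}
\end{equation}
Lebesgue measure on real symmetric matrices induces $\kappa_nh(y)dy$ on the
ordered eigenvalues, with
$\kappa_n=(2\pi)^{n(n+1)/4}2^{-n/2}/\prod_{j\le n}\Gamma(j/2)$ \cite{Meh91}.
Integration of (\ref{HC}) therefore gives the survival probability
\begin{equation}
\N(m,x)=\bar c_n\,v^{-n(n-1)/4}h(x)J_m(x),\qquad
J_m(x)=E_Ue^{-|B|^2/2v},\qquad B={\rm Im}\,UxU^*,
\label{N}
\end{equation}
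where $\bar c_n=\pi^{-n/2}\prod_{j\le n}\Gamma(j/2)/\Gamma(j)$ and the
imaginary part is taken entrywise. We set $\N(0,x)=1$. Restricting $U$ to
$\|U-1\|\le(2+|x|)^{-1}$ shows that $J_m(x)\ge(2+|x|)^{-Cn^2}$. Thus, if the
gaps of $x$ are at least $1$, $l\ge n$ and $|x|\le l^4$, then
\begin{equation}
l^{-Cn^2}\le m^{n(n-1)/4}\N(m,x)\le l^{Cn^2}\qquad\mbox{for all }m\ge1 .
\label{crude}
\end{equation}

Let $m'\ge0$ and $m''=m+m'$. Under ${\bf P}_x$, let $U$ have density
proportional to $e^{-|B|^2/2\sigma^2m''}$, and put $H=G-i(m/m'')B$. Here $G$
is an independent copy of the value at time $m$ of the matrix process which
defines $Y^{m''}$. For functions $\Theta,\varphi\ge0$ invariant under
conjugation,
\begin{equation}
c_nh(x)\int h(y)\,E_U\big[(\Gamma_m\Theta)(y-UxU^*)\big]\,
\N(m',y)\varphi(y)\,dy
=\N(m'',x)\,{\bf E}_x\big[\Theta(H)\varphi(UxU^*+H)\big],
\label{rep}
\end{equation}
the integral being over increasing $y$. To see this, insert (\ref{N}) for
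$\N(m',y)$, pass from eigenvalues to Hermitian matrices, and complete the
square. If $m'=0$, pass to real symmetric matrices instead. In particular
$R(x)={\bf E}_x\varphi(UxU^*+H)$ is the expectation of $\varphi$ at time $m$
for Brownian motions started from $x$ and nonintersecting up to time $m''$.

\medskip
{\bf Lemma 1.} {\it Let $m\ge n$, $|x|\le m^4$ and $0\le\varphi\le1$. Then,
uniformly in $m'$ and $a\ge0$,}
\begin{gather}
{\bf P}_x\big(\|H\|>C\sqrt{nm\log m}+a\big)\le2e^{-ca^2/m},
\label{tail}\\
|\nabla\log J_m|\le Cn\sqrt{\frac{\log m}m},\qquad
\|\nabla^2\log J_m\|+\|\nabla^2R\|\le\frac{Cn^2\log m}m,\qquad
|\nabla R|\le\frac C{\sqrt m}.
\label{der}
\end{gather}

{\it Proof.} First let $m'=0$. Let $\psi$ be the density of $UxU^*+G'$, where
$U$ is Haar distributed and $G'$ is Hermitian Gaussian of variance $v$. It is
a function of the eigenvalues, and $\psi(y)h(y)$ is proportional to
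$f_m(x,y)$. The density at $0$ of the imaginary part of this matrix is
\[
(2\pi v)^{-n(n-1)/4}J_m(x)=\kappa_n\int\psi(y)h(y)\,dy .
\]
Let $B'$ be $B$ without its last row and column. If a matrix with eigenvalues
$y'$ is bordered by a complex column and a real diagonal entry, Lebesgue
measure on the border induces $(2\pi)^{n-1}h(y)dy/h(y')$ on the vectors $y$
which interlace $y'$ (cf.\ \cite{Bar01}). Hence the density at $0$ of the
imaginary part of the upper left minor is
\[
(2\pi v)^{-(n-1)(n-2)/4}E_Ue^{-|B'|^2/2v}
=\kappa_{n-1}(2\pi)^{n-1}\int\psi(y)h(y)\prod_i(y_{i+1}-y_i)\,dy .
\]
By (\ref{rep}), under the normalized measure $\psi h\,dy$ the gaps are
bounded by $2(|x|+|G|)$. Therefore $E_Ue^{-|B'|^2/2v}\le m^{Cn}J_m(x)$.
Since $|B|^2=|B'|^2+2|Be_n|^2$, we get
${\bf P}_x(|Be_n|>a)\le m^{Cn}e^{-a^2/v}$. The law of $B$ is invariant under
orthogonal conjugation, so a $1/2$-net of the sphere with $5^n$ points gives
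\[
{\bf P}_x\big(\|B\|>C\sqrt{nm\log m}+a\big)\le e^{-ca^2/m}.
\]
For general $m'$ this holds with $m''$ in place of $m$. Together with
$(\log m'')/m''\le C(\log m)/m$ and the usual Gaussian bound for $\|G\|$, it
proves (\ref{tail}).

Along a unit vector in the variable $x$, the first two derivatives of
$|B|^2/2\sigma^2m''$ are at most $|B|/\sigma^2m''$ and $1/\sigma^2m''$, and
${\bf E}_x|B|^2\le Cn^2m''\log m''$. For fixed $U$, the first two derivatives
of the Gaussian average of $\varphi(UxU^*+H)$ are at most $C/\sqrt m$ and
$C/m$. Differentiation under $E_U$ gives the first two bounds in (\ref{der}).

For the last bound we use a coupling by change of measure, as in
\cite{ATW06}. The conditioned process has drift
$\sigma^2\nabla\log\N(m''-s,\cdot)$, and $\N$ is log-concave in space by
Pr\'ekopa's theorem \cite{Pre73}. Drive copies $Y,Y'$ started from $x,x'$ by
the same noise, and give $Y'$ the extra drift $(Y-Y')/(m-s)$. By concavity
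$|Y-Y'|\le|x-x'|(1-s/m)$. The copies thus agree at time $m$, and the extra
drift is at most $|x-x'|/m$. Girsanov's formula and Pinsker's inequality give
$|R(x)-R(x')|\le|x-x'|/2\sigma\sqrt m$. \hfill$\Box$

\medskip
{\it The signed determinant.} Let $p_m$ be the law of a sum of $m$ centered
steps. For strictly increasing $x,y$ put $d_m(x,y)=\det(p_m(y_j-x_i))$.
Exchanging two paths after the first meeting \cite{KM59} shows that
\begin{equation}
d_m(x,y)=E_x[\,{\rm sgn};\ X(m)=y,\ \mbox{no meeting up to }m\,],
\label{sign}
\end{equation}
where sgn is the sign of the permutation which sorts $S(m)$.

\medskip
{\bf Lemma 2.} {\it Let $\ve_m$ be small enough, and let $m'=0$ or
$m'\ge\delta m$. Suppose that $|x|\le m^3$ and that the gaps of $x$ are at
least $1$.}

(a) {\it Put $F_m(x)=\int f_m(x,y)\N(m',y)\varphi(y)dy$, with
$0\le\varphi\le1$. If the gaps of $x$ exceed $D$, then}
\[
|EF_{m-1}(x+\xi)-F_m(x)|\le C(\ve_m/m)\,\N(m'',x).
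\]

(b) {\it Let $x$ be a lattice point. The signed measure
$d_m(x,y)\N(m',y)/\N(m'',x)$ is within $C\ve_m$ in total variation of the law
of the rounded positions at time $m$ of Brownian motions started from $x$ and
nonintersecting up to time $m''$.}

{\it Proof.} For an entire function $g$ with
$|g(\omega)|\le e^{v|\omega|^2/8}$, put
$p^g(u)=(2\pi)^{-1}\int_{\bf R}e^{-i\omega u-v\omega^2/2}g(\omega)d\omega$.
Andr\'eief's identity, two applications of the Harish-Chandra formula and
Weyl's integration formula show that $\det(p^g(y_j-x_i))$ is a constant
multiple of
\[
h(x)h(y)\,E_U\int e^{-i\,{\rm tr}\,KH-v|K|^2/2}\det g(K)\,dK,
\qquad H=y-UxU^*,
\]
where $K$ runs over Hermitian matrices. The eigenvalues $\lambda_j$ of a
complex matrix $\tilde K$ satisfy $\sum|\lambda_j|^2\le|\tilde K|^2$. Hence
$|\det g(\tilde K)|\le e^{v|\tilde K|^2/8}$, and we may shift the contour.
Fixing the constant by the case $g=1$, we obtain
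\begin{equation}
\det(p^g(y_j-x_i))=c_nh(x)h(y)\,
E_U\big[\Gamma_m(H)\,E\det g(\tilde K)\big],\qquad \tilde K=K-iH/v,
\label{det}
\end{equation}
where $K$ is now Hermitian Gaussian of variance $1/v$.

Let $\hat p$ be the characteristic function of a step. For (a) take
$g=\hat p(\omega)e^{\sigma^2\omega^2/2}$, so that (\ref{det}) equals
$Ef_{m-1}(x+\xi,y)$. We have $|g|\le e^{C|\omega|^2}$ and
$|g-1|\le C|\omega|^3e^{C|\omega|^2}$, whence
$|\det g(\tilde K)-1|\le Cn\|\tilde K\|^3e^{Cn\|\tilde K\|^2}$.
By (\ref{tail}) the ${\bf E}_x$-mean of this is at most
$Cn(n\log m/m)^{3/2}$. Now (\ref{rep}) gives (a).

For (b), the Taylor series $\sum g_j\omega^j$ of
$\hat p(\omega)^me^{v\omega^2/2}$ satisfies
$\sum|g_j||\omega|^j\le e^{Cm|\omega|^3}$ in a fixed disc. Take a small
constant $\varrho$, and let $g$ be this series truncated at degree
$d=\lfloor v\varrho^2/16\rfloor$. For $|\omega|\ge\varrho$ we have
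$\sum_{j\le d}|g_j||\omega|^j\le e^{Cm\varrho^3}(|\omega|/\varrho)^d$.
It follows that, for all complex $\omega$,
\[
|g(\omega)|\le e^{v|\omega|^2/8},\qquad
|g(\omega)-1|\le e^{Cm|\omega|^3}-1 .
\]
On $|\omega|\le\varrho/2$ the truncation error is at most
$e^{Cm\varrho^3}2^{-d}$. The remaining frequencies contribute $O(e^{-cm})$ to
the Fourier integrals of both $p_m$ and $p^g$. Thus $|p_m-p^g|\le Ce^{-cm}$
on the lattice, and $d_m$ differs from (\ref{det}) by at most $n!\,C^ne^{-cm}$.

Put $\Lambda=A_0n\sqrt{m\log m}$ with $A_0$ large. Since
$|\tilde K|^2=|K|^2+|H|^2/v^2$, the part of (\ref{det}) with $|H|>\Lambda$ is
at most $m^{(C-cA_0^2)n^2}$ for $|y|\le2m^3$. Only these $m^{O(n)}$ lattice
points $y$ occur, and $\N(m',y)\le m^{Cn^2}\N(m'',x)$ for them by
(\ref{crude}). Both additive errors are therefore negligible.

For $|H|\le\Lambda$ we claim that
\begin{equation}
|E\det g(\tilde K)-1|\le\Theta(H):=
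\exp\Big\{\frac{Cn^2\log m}{m}\big(\sqrt{nm}+\|H\|\big)\Big\}-1 .
\label{Theta}
\end{equation}
Indeed, if $A_1$ is large, the event $v|K|^2>A_1n^2\log m$ contributes at
most $1/m$, by the bound $|\det g(\tilde K)|\le e^{v|\tilde K|^2/8}$. Off
this event
$m\sum|\lambda_j|^3\le m\|\tilde K\||\tilde K|^2
\le Cn^2(\log m)\|\tilde K\|$,
and we use $Ee^{\lambda\|K\|}\le\exp(C\lambda\sqrt{n/m}+C\lambda^2/m)$.
This proves (\ref{Theta}). By (\ref{tail}),
\begin{equation}
{\bf E}_x\Theta(H)+{\bf P}_x(|H|>\Lambda/2)\le C\ve_m .
\label{small}
\end{equation}

It remains to compare sums with integrals. For fixed $U$ let
$F^U(y)=c_nh(x)h(y)\Gamma_m(y-UxU^*)\N(m',y)$ for increasing $y$, and
$F^U(y)=0$ otherwise. If $|y-UxU^*|\le2\Lambda$ and $|y'-y|_\infty\le1/2$,
then
\begin{equation}
e^{-C\ve_m}F^U(y-\rho)\le F^U(y')\le e^{C\ve_m}F^U(y+\rho).
\label{cell}
\end{equation}
This holds because each difference $y'_j-y'_i$ lies between those of $y-\rho$
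and $y+\rho$, while $\log\Gamma_m$ and (for $m'>0$) $\log J_{m'}$ have
gradients at most $Cn\sqrt{(\log m)/m}$, and $|\rho|\le n^{3/2}$.
We integrate (\ref{cell}) over the unit cells whose centers satisfy
$|H|\le\Lambda$, average over $U$, and apply (\ref{rep}) and (\ref{small}).
The upper bound shows that the lattice sum of $F^U\Theta$ has mean at most
$C\ve_m\N(m'',x)$, since the shift only changes the constant in $\Theta$.
The two bounds together show that the same quantity controls the integrated
oscillation of $F^U$ over these cells. The integral over the other cells is
covered by (\ref{small}). \hfill$\Box$

\medskip
{\it Separated walkers.} Next we show that the signed determinant describes
the walkers once $\Phi$ is small.

\medskip
{\bf Lemma 3.} {\it There is $\eta_0>0$ with the following property. Let $x$
be a strictly increasing lattice point with $|x|\le m^2$ and
$\eta:=\Phi(x)+\ve_m\le\eta_0$. Then the probability of no meeting up to time
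$m$ and the probability of no contact before time $m$ are both
$\N(m,x)(1+O(\eta))$.}

{\it Proof.} Call a time {\it close} if some gap is at most $D$. For walkers
started from $x+j\rho$, let $\alpha(j)$ be the probability of no close time
before $m$, and $\bar\alpha(j)$ that of no meeting up to $m$. Let
$\Sigma(j)=\sum_yd_m(x+j\rho,y)$. By (\ref{sign}),
$|\Sigma-\alpha|\le\bar\alpha-\alpha$.

We construct $X$ from a free walk $S'$ with the same starting point and an
independent supply of spare step vectors. At a time which is not close, the
walker of rank $i$ takes the step of $S'_i$. At a close time the walkers use
the next spare vector. Given $S'$ and the past, each spare vector causes a
meeting with probability at least a constant $q\in(0,1)$. Suppose that there
are $l\ge1$ close times and no meeting. Then $|X-S'|_\infty\le Dl$
throughout, so $S'$ has a close time while $S'+3Dl\rho$ has none. Hence
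\begin{equation}
\bar\alpha(j)-\alpha(j)\le\sum_{l\ge1}(1-q)^l[\alpha(j+3Dl)-\alpha(j)]
\le A_2\sum_{i\ge1}p(1-p)^{i-1}[\alpha(j+i)-\alpha(j)],
\label{resample}
\end{equation}
where $(1-p)^{3D}=1-q$ and $A_2\ge2$ is a constant. No smallness of $\Phi$ is
needed here.

Put $j_0=\lfloor1/2\eta\rfloor$. Since $x_j-x_i\ge(j-i)/\eta$, we have
$\Phi(x+j\rho)\le2\eta$ for $j\ge-j_0$. By (\ref{N}) and (\ref{der}), the
slope of $\log\N(m,x+j\rho)$ is at most $C_1\eta$ in absolute value on
$[-j_0,m]$, where we take $C_1\ge1$. Define $w(j)=\N(m,x+j\rho)$ for
$-j_0\le j\le0$, and $w(j)=w(0)e^{C_1\eta j}$ for $j>0$. Lemma 2(b) with
$m'=0$ gives
\[
\Sigma\le(1+C\eta)w\ \mbox{ on }[-j_0,m],\qquad
\Sigma\ge(1-C\eta)w\ \mbox{ on }[-j_0,0].
\]
Moreover $w(j)\ge1$ for $j>m$, by (\ref{crude}).

The ratio $\alpha/w$ tends to zero at infinity, so it has a maximum. If this
is attained at $j>m$, it is at most $1$. If it is attained at $j\le m$, then
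(\ref{resample}) gives $|\Sigma(j)-\alpha(j)|\le C\eta\alpha(j)$. In either
case
\begin{equation}
\alpha(j)\le(1+C\eta)w(j)\qquad\mbox{for all }j\ge-j_0 .
\label{upper}
\end{equation}
Thus $\gamma=1-\alpha/w$ takes values in $[-C\eta,1]$, and so does
$\bar\gamma(j)=\sum_{i\ge1}p(1-p)^{i-1}\gamma(j+i)$. For $-j_0\le j\le0$,
the lower bound on $\Sigma$ and (\ref{resample}) yield
$\gamma(j)\le A_2(\gamma(j)-\bar\gamma(j))+C\eta$. Consequently
\[
\bar\gamma(j-1)=p\gamma(j)+(1-p)\bar\gamma(j)
\ge\Big(1+\frac p{A_2-1}\Big)\bar\gamma(j)-C\eta .
\]
Iteration gives $\bar\gamma(-1)\le C\eta+Ce^{-cj_0}\le C\eta$, and then
$p\gamma(0)=\bar\gamma(-1)-(1-p)\bar\gamma(0)\le C\eta$. So
$\alpha(0)=w(0)(1+O(\eta))$. By (\ref{resample}) and (\ref{upper}) the same
is true of $\bar\alpha(0)$. Finally, the probability of no contact lies
between $\alpha(-r)$ and $\alpha(0)$, and we apply the result to $x-r\rho$,
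after decreasing $\eta_0$. \hfill$\Box$

\medskip
{\it Walkers in contact.} From now on $t$ and $T$ are as in Theorem 1, and
$\ve=\ve_t$. We may assume that $\ve(\log t)^{3/2}$ is less than a small
constant, since (\ref{main}) is trivial otherwise. In particular $t$ is
large. We consider times $s\le t/2$ and strictly increasing lattice
configurations with $|x|\le t^{3/2}$, which include all those the surviving
walkers can reach. By (\ref{resample}), the monotonicity of $\alpha$,
(\ref{upper}) applied to $x+\lceil Cn^2\rceil\rho$, and (\ref{crude}),
\begin{equation}
P_x(\mbox{no meeting up to }T-s)\le t^{Cn^2}T^{-n(n-1)/4}.
\label{future}
\end{equation}
Let $L=\lceil C_0\log t\rceil$ with $C_0$ large, let $\chi(x)$ be the number
of gaps of $x$ which are at most $D$, and put
\[
W_s(x)=\N(T-s,x+L\rho).
\]

{\bf Lemma 4.} {\it If $X'$ is the rearrangement of $x+\xi$, then}
\begin{equation}
E[W_{s+1}(X');\ \mbox{no meeting}]\le e^{-c\chi(x)+C\ve/t}\,W_s(x).
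\label{super}
\end{equation}
{\it Moreover, for $0<u\le L^{-2}$ and $\theta\ge0$,}
\begin{equation}
P_x(\mbox{no meeting and }\Psi(X)>u\mbox{ at times }0,\dots,\theta)
\le t^{Cn^2}e^{-cu\theta}.
\label{hardy}
\end{equation}

{\it Proof.} Put $z=x+L\rho$. Let $Q$ be the law of $\xi$ reweighted by
$\N(T-s-1,z+\xi)$. By Lemma 2(a) with $\varphi=1$, its normalizing constant
is $W_s(x)(1+O(\ve/t))$. Where all gaps are at least $L/2$, each partial
derivative of $\log\N$ is bounded by
\[
\delta_0=C(\log n)/L+Cn\sqrt{(\log t)/t},
\]
which is as small as we please. Choose $\lceil\chi(x)/2\rceil$ disjoint
neighboring pairs with gaps at most $D$. Given all the other steps, each pair
meets with $Q$-probability bounded below, because all the values
$0,\dots,D$ are possible. Hence $Q(\mbox{no meeting})\le e^{-2c\chi(x)}$.
A walker with no adjacent gap $\le D$ keeps its rank. Sorting therefore
changes at most $2\chi(x)$ coordinates of $x+\xi$, each by at most $D$, and
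$W_{s+1}(X')\le e^{2D\delta_0\chi(x)}\N(T-s-1,z+\xi)$. This proves
(\ref{super}). The same proof gives (\ref{super}) for $h(\cdot+L\rho)$ in
place of $W$, without the term $C\ve/t$.

For (\ref{hardy}) put $V=h(z+\xi)/h(z)$ and $a=\nabla\log h(z)$. Then $EV=1$,
and $|a|^2=2\sum_{i<j}(z_j-z_i)^{-2}$ because $h$ is harmonic. The
oscillation of $\log V-a\cdot\xi$ in the variable $\xi_i$ is at most
$C\sum_{j\ne i}(z_j-z_i)^{-2}$. By the Efron--Stein inequality its variance
is at most $C|a|^2/L^2$. For an independent copy $\xi'$, the Paley--Zygmund
inequality gives $P(|a\cdot(\xi-\xi')|\ge\sigma|a|)\ge c$. Since $L$ is
large, $|\log V|\ge\sigma|a|/4$ with probability bounded below. Therefore
\[
E\sqrt V=1-\tfrac12E(\sqrt V-1)^2\le1-c\min(1,|a|^2).
\]
If $\Psi(x)>u$, then $|a|^2\ge u/2$, whether or not some gap is less than
$L$. We use this estimate when $\chi(x)=0$. When $\chi(x)>0$ we use the
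version of (\ref{super}) for $h$ and the Schwarz inequality. It follows that
$e^{cus}h(X(s)+L\rho)^{1/2}$, killed at a meeting or when $\Psi\le u$, is a
supermartingale. As $h\ge1$ on the lattice and $h(z)\le t^{Cn^2}$, we obtain
(\ref{hardy}). \hfill$\Box$

\medskip
Let ${\cal F}_s$ be the filtration, and put $Z_s=P(\tau>T|{\cal F}_s)$.

\medskip
{\bf Lemma 5.} {\it Let $s\le t/4$, $\tau>s$ and $x=X(s)$. Then
$Z_s\le e^{C\ve}W_s(x)$. If the gaps of $x$ are at least $2r+2$, then also}
\begin{equation}
Z_s\ge e^{-CL(\Phi(x)+\ve)}W_s(x).
\label{lower}
\end{equation}

{\it Proof.} Let $\nu$ be the first time $\ge s$ at which
$\Psi(X)\le A_3n^2(\log t)/t$, with $A_3$ large. By (\ref{hardy}),
(\ref{future}) and (\ref{crude}), the paths with $\nu>s+t/4$ and no meeting
up to $T$ have probability at most $\N(T-s,x)/t$. By (\ref{PhiPsi}),
$\Phi(X(\nu))\le C\ve$, so Lemma 3 applies at time $\nu$. Since
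$\N(T-\nu,\cdot)\le W_\nu$, the upper bound follows from (\ref{super}) and
optional stopping.

For the lower bound, start free walkers at time $s$ from $x'=x-(r+1)\rho$,
and note that $\Phi(x')\le2\Phi(x)$. Give the weight $\N(T-\nu,X(\nu))$ to
each path with $\nu\le s+t/4$ and no meeting up to $\nu$. Call the resulting
measure $\Omega$, and put $\bar\chi=\sum_{s\le s'<\nu}\chi(X(s'))$. By
(\ref{sign}) and Lemma 2(b), the probability of no meeting up to $T$ is at
least $(1-C\ve)\N(T-s,x')$. The preceding paragraph and (\ref{super}) give
\[
\int d\Omega\ge e^{-C\ve}\N(T-s,x'),\qquad
\int e^{c\bar\chi}d\Omega\le e^{C\ve}W_s(x')\le e^{C\ve}W_s(x).
\]
By (\ref{N}) and (\ref{der}),
$\log[W_s(x)/\N(T-s,x')]\le CL(\Phi(x)+\ve)$. Jensen's inequality shows that
the mean of $\bar\chi$ under the normalized $\Omega$ is at most
$CL(\Phi(x)+\ve)$. A second application gives, for any fixed $C_2$,
\begin{equation}
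\int e^{-C_2\bar\chi}d\Omega\ge e^{-CL(\Phi(x)+\ve)}W_s(x).
\label{jensen}
\end{equation}

The increments of the sorted path $X$ are themselves possible steps. At each
time they determine the steps of all but at most $2\chi$ walkers. Hence the
probability that the sorted path follows a given strictly ordered trajectory
is at most $e^{C_2\bar\chi}$ times the probability that the unsorted walk
follows it. So (\ref{jensen}) is a lower bound for the $\Omega$-measure of
the paths which keep their order. Adding $(r+1)\rho$ turns these into paths
from $x$ without contact. By Lemma 3 such a path continues without contact
until $T$ with probability at least $(1-C\ve)\N(T-\nu,X(\nu))$, and then it
survives by (ii). \hfill$\Box$

\medskip
By (iii) and the spreading described after it, with probability
$e^{-O(n^2)}$ the system is alive with gaps at least $2r+2$ at a time $O(n)$.
Since $\Phi\le n^2$, (\ref{lower}) and (\ref{crude}) give
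$P(\tau>T)\ge t^{-Cn^2}T^{-n(n-1)/4}$. Write $P_T=P(\cdot\,|\tau>T)$, with
expectation $E_T$. In view of (\ref{future}),
\begin{equation}
P_T({\cal A})\le t^{Cn^2}P({\cal A},\ \tau>s)\qquad
\mbox{for }{\cal A}\in{\cal F}_s,\ s\le t/2 .
\label{transfer}
\end{equation}

\medskip
{\it Proof of Theorem 1.} Fix $A$. Consider Brownian motions started from $x$
at time $s\le t/2$ and nonintersecting up to $T$. Let $R_s(x)$ be the
probability that their rounded positions at $t_1,\dots,t_k$ belong to $A$.
This is a function $R$ as in Lemma 1, with $m=t-s$ and $m'=T-t$. We have to
compare $P_T((X(t_j))_j\in A)$ with $R_0(0)$. We do so by following
$\bar R_s=R_s(X(s)+L\rho)$.

We first consider one step, with $z$ and $Q$ as in the proof of Lemma 4.
We claim that
\begin{equation}
\big|E_QR_{s+1}(z+\xi)-R_s(z)\big|\le\frac{C\ve}t,\qquad
{\rm Var}_QR_{s+1}(z+\xi)\le\frac Ct,\qquad
|\bar R_{s+1}-\bar R_s|\le C\sqrt{\frac nt}.
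\label{step}
\end{equation}
The first bound is Lemma 2(a), applied to $\varphi$ and to $1$. The third
follows from the first and (\ref{der}). For the second we use Wu's Poincar\'e
inequality (Theorem 2.1 of \cite{Wu06}): if the Dobrushin matrix of a measure
on a finite product space has spectral radius at most $1/2$, then
${\rm Var}\,F\le2\sum_iE\,{\rm Var}(F|\xi_j,j\ne i)$.
The mixed derivatives of $\log\N$ bound the entries of this matrix for $Q$ by
$CL^{-2}(i-j)^{-2}+Cn^2(\log t)/t$, so its row sums are small. By
(\ref{der}) the variance is at most
\[
C\sup|\nabla R_{s+1}|^2+Cn\sup\|\nabla^2R_{s+1}\|^2
\le C/t+Cn^5(\log t)^2/t^2\le C/t .
\]

Next we introduce the scales
\[
u_i=4^{-i}/(nL^2),\qquad \theta_i=A_4n^2(\log t)/u_i,\qquad
\nu_i=\min\{s:\Psi(X(s))\le u_i\},\qquad 0\le i\le I,
\]
where $A_4$ is large and $I\le\log t$ is the last index with
$\theta_I\le t/4$. By (\ref{hardy}) and (\ref{transfer}),
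$P_T(\nu_i>\theta_i)\le t^{-2}$ for every $i$.

On the first scale a crude bound suffices. The maximal Hoeffding inequality
and a net of the sphere give
$P(\max_{s\le\theta}|S(s)-S(0)|>a)\le5^ne^{-ca^2/\theta}$. By
(\ref{transfer}), $|X(\nu_0)|\le Cn\sqrt{\theta_0\log t}$ outside an event of
$P_T$-probability $2t^{-2}$. We also have $R_0(0)=ER_s(Y^T(s))$ and
$E|Y^T(s)|\le\sigma n\sqrt s$. So (\ref{der}) gives
\begin{equation}
\big|E_T\bar R_{\nu_0\wedge\theta_0}-R_0(0)\big|
\le Cn^{5/2}(\log t)^2/\sqrt t .
\label{first}
\end{equation}

Now let $i<I$ and condition on ${\cal F}_{\nu_i}$, on the event
$\{\nu_i\le\theta_i,\ \tau>\nu_i\}$. The gaps at time $\nu_i$ are at least
$L\ge2r+2$. By Lemma 5 and (\ref{PhiPsi}), for $\nu_i\le s\le t/4$,
\begin{equation}
\frac{Z_s}{Z_{\nu_i}}\le e^{\zeta_i}{\cal W}_s,\qquad
{\cal W}_s=\frac{W_s(X(s))}{W_{\nu_i}(X(\nu_i))}\,
1\{\mbox{no meeting up to }s\},\qquad
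\zeta_i=CL\big(n^{3/2}\sqrt{u_i}+\ve\big).
\label{dom}
\end{equation}
Put $\Delta_s=\bar R_s-\bar R_{\nu_i}$ and, with $A_5$ large,
\[
b_i=A_5\sqrt{(\zeta_i+\log t)\,\theta_{i+1}/t},\qquad
\lambda=\sqrt{(\zeta_i+\log t)\,t/\theta_{i+1}} .
\]
Since $\zeta_i\le Cn$ and $\theta_{i+1}\ge n^3(\log t)^3$, both
$\lambda\sqrt{n/t}$ and $\sqrt{n/t}/b_i$ are as small as we please. Let
$\nu'$ be the minimum of $\nu_{i+1}$, $\theta_{i+1}$ and the first time
$s\ge\nu_i$ with $|\Delta_s|>b_i$.

Under $P$ the two processes
\[
{\cal W}_s\exp\big\{\pm\lambda\Delta_s
-C\big(\lambda^2+(1+\lambda)\ve\big)(s-\nu_i)/t\big\}
\]
are supermartingales up to time $\nu'$. When $\chi=0$ no sorting occurs, and
this follows from (\ref{step}) and $e^y\le1+y+y^2$ for $|y|\le1$. When
$\chi>0$, the factor $e^{-c}$ in (\ref{super}) absorbs
$e^{C\lambda\sqrt{n/t}}$. By optional stopping and (\ref{dom}),
\begin{equation}
P_T\big(|\Delta_{\nu'}|>b_i\,\big|\,{\cal F}_{\nu_i}\big)
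\le2\exp\{(C-A_5)(\zeta_i+\log t)\}\le t^{-2}.
\label{chernoff}
\end{equation}

We always have $|\Delta_{\nu'}|\le2b_i$. When $\zeta_i\le1$ the mean is
smaller. Up to time $\nu'$ the quantities $3b_i\pm\Delta_s$ lie in
$[b_i,5b_i]$, and the same two cases show that
\[
{\cal W}_s\,(3b_i\pm\Delta_s)\exp\{-C(1+1/b_i)\,\ve\,(s-\nu_i)/t\}
\]
are supermartingales. As $\theta_{i+1}/t\le b_i$, the exponent is $O(\ve)$.
Then (\ref{dom}) gives
$E_T[3b_i\pm\Delta_{\nu'}|{\cal F}_{\nu_i}]\le3b_ie^{C\zeta_i}$, that is,
$|E_T[\Delta_{\nu'}|{\cal F}_{\nu_i}]|\le C\zeta_ib_i$.

Outside an event of $P_T$-probability $3t^{-2}$ we have $\nu_i\le\theta_i$
and $\nu'=\nu_{i+1}\le\theta_{i+1}$. Since $0\le\bar R\le1$, we conclude that
\begin{align*}
\big|E_T\bar R_{\nu_{i+1}\wedge\theta_{i+1}}
-E_T\bar R_{\nu_i\wedge\theta_i}\big|
&\le C\min(1,\zeta_i)\,b_i+Ct^{-2}\\
&\le C\zeta_i\sqrt{\theta_{i+1}(\log t)/t}+Ct^{-2}
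\ \le\ C\ve\sqrt{\log t}\,\big(1+L2^{i-I}\big).
\end{align*}
Summing over $i$ and adding (\ref{first}), we obtain
\begin{equation}
\big|E_T\bar R_{\nu_I\wedge\theta_I}-R_0(0)\big|\le C\ve(\log t)^{3/2}.
\label{sum}
\end{equation}

Finally condition on ${\cal F}_{\nu_I}$, on the event
$\{\nu_I\le\theta_I,\ \tau>\nu_I\}$. Put $t_0=\nu_I$ and $y^0=X(\nu_I)$, so
that $\Phi(y^0)\le C\ve$. Consider the measure of $(X(t_j))_{1\le j\le k}$
restricted to $\tau>T$, and the signed measure
$\prod_jd_{t_j-t_{j-1}}(y^{j-1},y^j)$. By (i), (ii) and (\ref{sign}), they
differ only through paths which have a contact but no meeting. By Lemma 3
these paths have probability at most $C\ve\N(T-t_0,y^0)$, and
$Z_{t_0}=\N(T-t_0,y^0)(1+O(\ve))$. After division by $\N(T-t_0,y^0)$, the
signed measure is the product of the kernels
\[
d_{t_j-t_{j-1}}(y^{j-1},y^j)\,\N(T-t_j,y^j)/\N(T-t_{j-1},y^{j-1}).
\]
By Lemma 2(b) each of them is within $C\ve$ of the Brownian transition kernel
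followed by rounding. By the last bound in (\ref{der}), rounding the starting
point of a Brownian transition changes it by at most $C\sqrt{n/t}$ in total
variation. Hence
\[
P_T\big((X(t_j))_j\in A\,\big|\,{\cal F}_{\nu_I}\big)
=R_{\nu_I}(y^0)+O(\ve)=\bar R_{\nu_I}+O(\ve).
\]
Together with (\ref{sum}) this proves (\ref{main}). \hfill$\Box$

\medskip
{\it Proof of Theorem 2.} Start from $x_i=2(2i-n-1)$, which is not a contact.
Let every meeting be fatal. In addition, if $\sum_iS_i(t)<0$, let a gap equal
to $1$ be fatal at every time $\ge t$. This is a killing rule with $r=2$.

For $D=1$ there is no overtaking without a meeting, so $d_m$ is the kernel of
the walkers which have not met. By Lemma 2(b) and (\ref{N}), the probability
of no meeting from $y$ is asymptotic to a constant times
$h(y)T^{-n(n-1)/4}$ as $T\to\infty$. If gaps equal to $1$ are forbidden too,
$h(y)$ is replaced by $h(y-\rho)\le e^{-\Phi(y)}h(y)$. Let
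$P^0(y)=d_t(x,y)h(y)/h(x)$. The limit law $P^1$ of $X(t)$ is obtained from
the probability measure $P^0$ by multiplying by $h(y-\rho)/h(y)$ on
$\{\sum y_i<0\}$ and normalizing.

The measure $P^0$ is invariant under reflection of the configuration. By the
harmonicity of $h$ for exponentially tilted steps, $\sum y_i$ is distributed
under $P^0$ as a sum of $nt$ independent steps. Thus
$P^0(\sum y_i<0)\ge1/4$. An antisymmetric polynomial of degree less than that
of $h$ vanishes, so Taylor's formula gives
$E[h(x+\xi)|x+\xi|^2]=h(x)(|x|^2+\sigma^2n^2)$. Hence $|y|^2$ has $P^0$-mean
$|x|^2+\sigma^2n^2t\le5n^2t$. With $P^0$-probability at least $1/8$ we
therefore have both $\sum y_i<0$ and $|y|^2\le40n^2t$. On this event the
Schwarz inequality gives
\[
\Phi(y)\ge\frac{\big(\sum_{i<j}\sqrt{j-i}\big)^2}{\sum_{i<j}(y_j-y_i)}
\ge\frac{cn^5}{n^{3/2}|y|}\ge\frac{cn^{5/2}}{\sqrt t}.
\]
It follows that
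\[
P^1\Big(\sum y_i>0\Big)-P^1\Big(\sum y_i<0\Big)
\ge\frac18\big(1-e^{-cn^{5/2}/\sqrt t}\big).
\]
For $[Y^\infty(t)]$ this difference is zero by symmetry. \hfill$\Box$

\medskip
To summarize, the correspondence between vicious walkers and the Gaussian
ensembles holds in total variation for up to about $t^{1/5}$ walkers, for all
steps supported on a finite interval of integers and all killing rules
satisfying (i)--(iii). For $T\to\infty$ both the power $n^{5/2}$ and the rate
$t^{-1/2}$ are optimal in this class. The extremal rule depends on $n$ and
$t$ and remembers the center of mass, so the error for a particular local
rule may well be smaller. We have not proved a matching lower bound in case
(A). These two questions, and the extension to unbounded steps, are left for
future work.

\end{document}
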